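# Limits on the Efficiency of Orthogonal Series Density Estimates with Finitely Many Smoothing Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a square integrable density, estimated from $n$ observations by a series $\sum w_\nu\hat f_\nu\phi_\nu$. Wahba proposed the weights $w_\nu=1/(1+\lambda\nu^{2m})$ and argued that these two parameters suffice. We compare the best member of a family of weight sequences with the best nonincreasing sequence, using the ratio of expected integrated square errors. For Fourier series, the worst ratio for Wahba's family is exactly 2. One infinitely differentiable density approaches this value along a sequence of sample sizes, however $\lambda$ and $m$ are chosen from the data.

We then consider all families with $k$ parameters, meaning pseudo-dimension at most $k$. For Fourier series, the least possible worst ratio exceeds 1 by an amount of exact order $k^{-2}$. If one family must serve all uniformly bounded orthonormal systems, with no prescribed truncation point, the least possible worst ratio is 2 for $k=1$, $4/3$ for $k=2$, and $1+\pi^2/(12k^2)+O(k^{-5/2})$ in general. In the same setting, the least possible worst lower limit of the ratio, as $n\to\infty$, is exactly $(\tan\delta)/\delta$ with $\delta=\pi/(2k+2)$, for every $k$. Averages of two truncated series form a best two-parameter family.

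## 1. Introduction and statement of results.

Let $X_1,\ldots,X_n$ be independent observations from a square integrable density $f$ on $[0,1]$, and let $f_\nu$ and $\hat f_\nu$ be the true and the sample Fourier coefficients. A *filter* is a sequence $w=(w_1,w_2,\ldots)$ in $[0,1]$. It defines the estimate

$$f_{n,w}(t)=1+\sum_{\nu\ne0}w_{|\nu|}\hat f_\nu e^{2\pi i\nu t}. \tag{1.1}$$

More generally, let $\{\phi_\nu\}_{\nu\ge1}$ be a complete real orthonormal system on a measure space $T$, with $\sigma_\nu^2=\operatorname{Var}\phi_\nu(X_1)<\infty$. The estimate is then $\sum w_\nu\hat f_\nu\phi_\nu$, where $\hat f_\nu=n^{-1}\sum_j\phi_\nu(X_j)$. Its integrated square error $T_n(w)=\sum(w_\nu\hat f_\nu-f_\nu)^2$ has mean

$$R_n(w)=\sum_{\nu\geq1}\Big\{w_\nu^2\frac{\sigma_\nu^2}{n}+(1-w_\nu)^2f_\nu^2\Big\}. \tag{1.2}$$

This formula covers (1.1) if $f_\nu^2$ and $\sigma_\nu^2$ are replaced by $2|f_\nu|^2$ and $2(1-|f_\nu|^2)$.

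Wahba [16] proposed the family

$$\mathcal W:\qquad w_\nu=\frac1{1+\lambda\nu^{2m}},\qquad\lambda>0,\ m>\tfrac12,$$

first for Fourier series and then for general systems, together with a risk estimate for choosing $\lambda$ and $m$. From the equivalence classes of the associated Gaussian priors she argued that a larger family is unnecessary. We ask how much is lost by keeping to $\mathcal W$, and how much any family with a given number of parameters must lose.

Let $R_n^*$ be the infimum of $R_n$ over all nonincreasing filters. We exclude the trivial case $R_n^*=0$. In (1.1), if $|f_\nu|$ is nonincreasing, $R_n^*$ is the risk of Watson's optimal weights [17]. For a family $\mathcal F$ of filters put

$$\rho_n(\mathcal F)=\inf_{w\in\mathcal F}\frac{R_n(w)}{R_n^*},\qquad\hat\rho_n(\mathcal F)=\inf_{\hat w}\frac{E\,T_n(\hat w)}{R_n^*}.$$

The second infimum is over all measurable data-based choices $\hat w\in\mathcal F$, including those that use knowledge of $f$. Thus $\hat\rho_n\le\rho_n$. We count the parameters of $\mathcal F$ by its pseudo-dimension $\dim\mathcal F$, defined in Section 2. Wahba's family has $\dim\mathcal W\le2$.

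Firstly, for the Fourier estimate, $\rho_n(\mathcal W)\le2$ always, while $\limsup\hat\rho_n(\mathcal W)=2$ for a certain infinitely differentiable density (Theorem 4.1). The same density defeats every enlargement of $\mathcal W$ in which $\log(1/w_\nu-1)$ is a polynomial of bounded degree in $\log\nu$.

Secondly, still for the Fourier estimate, every family of dimension $k$ has $\liminf\hat\rho_n\ge1+c/k^2$ for some density with polynomially decreasing coefficients (Theorem 4.2). Averages of $k$ truncated series show that this order is correct (Theorem 3.1).

Our main result gives the constants for families which, like $\mathcal W$, are offered for use with any system. Write $\delta_k=\pi/(2k+2)$.

**Theorem 6.2.** *Let $U(\mathcal F)=\sup\limsup_n\rho_n(\mathcal F)$ and $u(\mathcal F)=\sup\liminf_n\rho_n(\mathcal F)$, where the suprema are over uniformly bounded complete orthonormal systems and square integrable densities. These quantities have the following values, which are unchanged if $\hat\rho_n$ replaces $\rho_n$.*

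| | $U$ | $u$ |
|---|---|---|
| Wahba's family | $2$ | $4/\pi$ |
| infimum over $\dim\mathcal F\le1$ | $2$ | $4/\pi$ |
| infimum over $\dim\mathcal F\le2$ | $4/3$ | $2\sqrt3/\pi$ |
| infimum over $\dim\mathcal F\le k$ | $1+\dfrac{\pi^2}{12k^2}+O(k^{-5/2})$ | $\dfrac{\tan\delta_k}{\delta_k}$ |

So the shape parameter $m$ does not improve the worst case, whereas a second truncation point reduces it from 2 to $4/3$, and no other second parameter does better. The series here have no prescribed truncation point; Section 5 says which results are affected by one.

Hall [5] proved cross-validation asymptotically optimal within families that include Wahba's, for cosine and Hermite series. Rigollet [14] and Dalelane [3] showed that, on the line and under their conditions, data-based estimates can match the best kernel with a monotone transform. The closest results are on averaging nested regressions. Peng and Yang [12] showed when averaging improves on selection by a constant factor. Xu and Zhang [18] bounded that factor by 2, and Cui and Yang [2] show that 2 is sharp. This is the case $k=1$ of our Theorem 3.1(i). Hansen [6] used equally spaced averaging weights, and Peng, Li and Yang [11] showed that a fixed grid of such weights loses a constant factor for slowly decreasing coefficients. Richards, Dobriban and Rebeschini [13] found optimal finite lists of shrinkage estimates over a range of signal strengths. To our knowledge, lower bounds for all families of a given dimension have not been obtained in this problem.

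Pseudo-dimension as a measure of the size of an approximating family, and the counting argument in Theorem 4.2, follow Maiorov and Ratsaby [10]. Lemma 6.1 adapts the bounded alternation property of indiscernible sequences from model theory [15]. The proof of Theorem 3.1(ii) uses a version of Pólya peaks [4], and Theorem 3.2 uses the familiar device of dithered quantization.

## 2. The dimension of a family of filters.

A family $\mathcal F$ *shatters* the pairs $(\nu_1,\tau_1),\ldots,(\nu_d,\tau_d)$ if the pattern $(1\{w_{\nu_i}\ge\tau_i\})_{i\le d}$ takes all $2^d$ values as $w$ ranges over $\mathcal F$. The largest such $d$ is $\dim\mathcal F$. We use three standard facts [1, 7].

- **(D1)** If $w_\nu=\Psi(\sum_{j=1}^k\theta_jg_j(\nu))$, with $\Psi$ monotone and $\Psi,g_1,\ldots,g_k$ fixed, then $\dim\mathcal F\le k$.
- **(D2)** If $\dim\mathcal F\le k\le d$, then $d$ given pairs yield at most $(ed/k)^k$ patterns (Sauer's lemma).
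- **(D3)** If $\dim\mathcal F\le k$, then on any set of $N$ indices $\mathcal F$ has an $\eta$-net, in the norm $(N^{-1}\sum w_\nu^2)^{1/2}$, whose size is bounded in terms of $k$ and $\eta$ only.

By (D1), $\mathcal W$, Pinsker's filters and the trapezoidal filters each have dimension at most 2. A family that is totally ordered coordinatewise, as in Kneip [8], has dimension at most 1. Repeating coordinates does not change the dimension.

The following lemma lets us pass from fixed filters to data-based ones. For a finite index set $I$ write

$$C_I(w)=\sum_{\nu\in I}\{w_\nu^2\sigma_\nu^2+(1-w_\nu)^2nf_\nu^2\}.$$

**Lemma 2.1.** *Suppose that $\dim\mathcal F\le k$, $|I|=N$, $f\le K$, and that $|\phi_\nu|\le K$ and $nf_\nu^2\le K$ for $\nu\in I$. Then every data-based $\hat w\in\mathcal F$ satisfies*

$$nE\,T_n(\hat w)\ge\inf_{w\in\mathcal F}C_I(w)-N\varepsilon,$$

*where $\varepsilon$ depends only on $K$, $k$ and $\min(N,n)$, and tends to 0 as $\min(N,n)\to\infty$.*

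Proof: Let $Z_\nu=\sqrt n(\hat f_\nu-f_\nu)$. Then $nT_n(w)\ge C_I(w)+ND(w)$, where

$$D(w)=\frac1N\sum_{\nu\in I}\{w_\nu^2(Z_\nu^2-\sigma_\nu^2)-2w_\nu(1-w_\nu)\sqrt n f_\nu Z_\nu\}.$$

Since $f\le K$, the covariance matrix $\Sigma$ of the $Z_\nu$ has operator norm at most $K$. Also $\operatorname{Cov}(Z_\mu^2,Z_\nu^2)=2\Sigma_{\mu\nu}^2+O(1/n)$, the last term coming from a bounded fourth cumulant. Hence $ED(w)^2\le C(N^{-1}+n^{-1})$ for fixed $w$, with $C=C(K)$.

By the Cauchy–Schwarz inequality, $D$ is Lipschitz in the norm of (D3), with constant

$$2\Big\{N^{-1}\sum_{\nu\in I}\big(|Z_\nu^2-\sigma_\nu^2|+\sqrt K|Z_\nu|\big)^2\Big\}^{1/2}.$$

The mean of this constant is bounded in terms of $K$. Using an $\eta$-net, we obtain

$$E|D(\hat w)|\le C\eta+C(K,k,\eta)(N^{-1}+n^{-1})^{1/2}$$

for every $\eta>0$. ∎

To apply the lemma to (1.1), use the real basis

$$e_0=1,\qquad e_{2j-1},\,e_{2j}=\cos2\pi jt\pm\sin2\pi jt.$$

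The estimate (1.1) gives weight $w_j$ to both $e_{2j-1}$ and $e_{2j}$. If $f=1+2\sum a_j\cos2\pi jt$, each of these functions has coefficient $a_j$ and variance $1-a_j^2$. We also record the identity

$$w^2+(1-w)^2r=h+\frac{(w-h)^2}{1-h},\qquad h=\frac r{1+r}. \tag{2.1}$$

## 3. Mean square error of step filters.

This section applies to (1.1) and to every system. For a set of levels $A=\{0=\ell_0<\cdots<\ell_k=1\}$, put $\Delta_j=\ell_j-\ell_{j-1}$ and $u_j=(\ell_{j-1}+\ell_j)/2$. Let $\mathcal S(A)$ consist of the filters

$$w_\nu=\sum_{j=1}^k\Delta_j1\{\nu\le N_j\},\qquad\infty\ge N_1\ge\cdots\ge N_k\ge0.$$

A threshold in $(\ell_{j-1},\ell_j]$ is reached at $\nu$ exactly when $\nu\le N_j$. If $d_j$ out of $d$ thresholds lie in that interval, the number of patterns is therefore at most

$$\prod_j(1+d_j)\le(1+d/k)^k. \tag{3.1}$$

This is less than $2^d$ for $d>k$, so $\dim\mathcal S(A)\le k$.

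Define

$$V(N)=\sum_{\nu\le N}\sigma_\nu^2,\qquad B(N)=\sum_{\nu>N}f_\nu^2,\qquad P(x)=\min_{0\le N\le\infty}\{V(N)+xB(N)\}.$$

For $x>0$, $P(x)$ is nondecreasing and $P(x)/x$ is nonincreasing. Since $R_n^*>0$, the function $P$ is positive.

**Lemma 3.1.** *With $\psi(u)=uP(n(1-u)/u)$,*

$$nR_n^*=2\int_0^1\psi(u)\,du,\qquad n\inf_{\mathcal S(A)}R_n=2\sum_j\Delta_j\psi(u_j). \tag{3.2}$$

*If $A$ is drawn at random from a finite list of level sets, and $\mathcal F$ is the union of the corresponding families $\mathcal S(A)$, then*

$$\rho_n(\mathcal F)\le1+\sup_{0<h<1}\frac{E\operatorname{dist}(h,A)^2}{h(1-h)}. \tag{3.3}$$

Proof: For nonincreasing $w$ let $N(u)=\#\{\nu:w_\nu>u\}$. Since $w_\nu^2=\int_0^{w_\nu}2u\,du$ and $(1-w_\nu)^2=\int_{w_\nu}^12(1-u)\,du$,

$$nR_n(w)=2\int_0^1\{uV(N(u))+n(1-u)B(N(u))\}\,du.$$

The minimum of the integrand over $N$ is $\psi(u)$. Because $V$ is nondecreasing, the least minimizer is nonincreasing in $u$. It therefore comes from a nonincreasing filter, apart from countably many $u$. For $w\in\mathcal S(A)$ the integrand is affine in $u$ between successive levels, so the same argument applies at the midpoints. This proves (3.2).

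The function $\psi$ is bounded, nonnegative and concave. It is thus a nonnegative affine function plus a positive mixture of the tent functions $\min\{u/h,(1-u)/(1-h)\}$. The midpoint sum is exact for affine functions. A tent has integral $1/2$, and its slope drops by $1/\{h(1-h)\}$ at $h$. Its midpoint sum exceeds its integral by $\operatorname{dist}(h,A)^2/\{2h(1-h)\}$. Averaging over $A$ gives (3.3). ∎

With $\delta=\delta_k$, let $\mathcal S_k$ be the family with levels

$$\ell_j=\frac12\Big(1-\frac{\cos(2j+1)\delta}{\cos\delta}\Big),\qquad j=0,\ldots,k.$$

Then

$$u_j=\sin^2j\delta,\qquad\Delta_j=\tan\delta\,\sin2j\delta=2\tan\delta\,\sqrt{u_j(1-u_j)}. \tag{3.4}$$

The family $\mathcal S_1$ consists of the truncated series, and $\mathcal S_2$ has levels $0,\frac12,1$.

**Theorem 3.1.** *For every system and every square integrable density,*

*(i) $\rho_n(\mathcal S_k)\le\sec^2\delta_k$ for all $n$;*

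*(ii) $\liminf_n\rho_n(\mathcal S_k)\le(\tan\delta_k)/\delta_k$.*

*Moreover, $\rho_n(\mathcal W)\le\rho_n(\mathcal S_1)$ if the $\sigma_\nu$ are bounded.*

Proof: (i) The inequality $\operatorname{dist}(h,A)\le\tan\delta\sqrt{h(1-h)}$ holds at the levels and, by (3.4), at the midpoints. Between these points the left side is affine and the right side is concave. So it holds everywhere, and (3.3) applies.

(ii) Put $r(u)=u/(1-u)$ and

$$G(x)=\sum_j\Delta_ju_jP(x/r(u_j)),\qquad G_0(x)=\int_0^1uP(x/r(u))\,du.$$

Then $\rho_n(\mathcal S_k)=G(n)/G_0(n)$. Both functions have the monotonicity properties of $P$, so the lower limit of $G/G_0$ is the same along the reals as along the integers.

Let $\xi$ be normal with mean 0 and variance $v$. Write $\tilde P(y)=EP(e^{y+\xi})$, and define $\tilde G$ and $\tilde G_0$ likewise. If $G\ge cG_0$ on $[x_1,\infty)$, then

$$\tilde G(y)\ge c\tilde G_0(y)-cG_0(x_1)\Pr(e^{y+\xi}<x_1).$$

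As $\tilde G_0$ is positive and nondecreasing, it follows that $\liminf G/G_0\le\liminf_{y\to\infty}\tilde G/\tilde G_0$.

Let $p=\log\tilde P$. Then $0\le p'\le1$. Also $p(y)+y^2/(2v)$ is convex, being the logarithm of a Laplace transform. Given $Y$, let $y_0$ maximize $p(y)-(y-Y)^2/(2v)$. Then $s=p'(y_0)=(y_0-Y)/v$ lies in $[0,1]$, so $y_0\ge Y$. Maximality and convexity give the two sides of

$$|p(y_0+z)-p(y_0)-sz|\le z^2/(2v)\qquad\text{for all }z.$$

Hence, with $\chi_s(u)=u^{1-s}(1-u)^s$,

$$\frac{\tilde G(y_0)}{\tilde G_0(y_0)}\le\frac{\sum_j\Delta_j\chi_s(u_j)\exp\{\log^2r(u_j)/(2v)\}}{\int_0^1\chi_s(u)\exp\{-\log^2r(u)/(2v)\}\,du}.$$

Let $Y\to\infty$ and then $v\to\infty$. Since $u(1-u)\le\chi_s\le1$, the exponential factors can be removed uniformly in $s$. We obtain

$$\liminf_n\rho_n(\mathcal S_k)\le\sup_{0\le s\le1}\frac{\sum_j\Delta_j\chi_s(u_j)}{\int_0^1\chi_s(u)\,du}. \tag{3.5}$$

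Substitute $u=(1-z)/2$, and set $F(z)=\cosh\{(2s-1)\operatorname{artanh}z\}$. By (3.4) and symmetry in $z$, the ratio in (3.5) equals

$$\frac{\tan\delta}{\delta}\cdot\frac{2\delta\sum_{j=1}^k\sin^2(2j\delta)\,F(\cos2j\delta)}{\int_{-1}^1\sqrt{1-z^2}\,F(z)\,dz}.$$

The numerator of the second factor is the $k$-point Gauss rule for its denominator. The integral of a polynomial minus its Gauss sum is a positive multiple of the $2k$th derivative at an intermediate point. The rule therefore does not overestimate any even power of $z$. Since $F$ is a power series in $z^2$ with nonnegative coefficients, the second factor is at most 1.

For the last assertion, take $\lambda=(N+\frac12)^{-2m}$ and let $m\to\infty$. By dominated convergence, the risk tends to that of truncation at $N$. The case $N=\infty$ is a further limit. ∎

For large $k$, a few extra parameters spent on shifting the levels reduce the excess in (i) by a factor tending to 3.

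**Theorem 3.2.** *There are families $\mathcal D_k$ with $\dim\mathcal D_k\le k$ such that, uniformly in the system, the density and $n$,*

$$\rho_n(\mathcal D_k)\le1+\frac{\pi^2}{12k^2}+O(k^{-5/2}).$$

Proof: Let $K\ge16$ be an integer and let $\delta=\pi/(2K)$. For $i=0,\ldots,K-1$, let $A_i$ consist of the numbers $\sin^2\varphi$ for the following angles in $[0,\pi/2]$:

- the angles $(j+i/K)\delta$, for $0\le j<K$;
- the multiples of $\delta/4$ within $\sqrt K\delta$ of $0$ or $\pi/2$.

Choose $i$ uniformly at random. If $h=\sin^2\varphi$, then

$$\frac{|\sin^2(\varphi+z)-h|}{\sqrt{h(1-h)}}=\frac{2|\sin z\,\sin(2\varphi+z)|}{\sin2\varphi}. \tag{3.6}$$

If $\varphi\le\sqrt K\delta$, round it down to a multiple of $\delta/4$. The square of (3.6) is then at most $\delta^2/4$. The other end is symmetric.

For the remaining $\varphi$, use the nearest angle of the first kind. Then $|z|\le\delta/2$, $Ez^2=\delta^2\{1/12+O(1/K)\}$, and $\sin2\varphi\ge\sqrt K\delta$. So the mean square of (3.6) is at most $\delta^2\{1/3+O(K^{-1/2})\}$. By (3.3), the union of the $\mathcal S(A_i)$ has

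$$\rho_n\le1+\frac{\pi^2}{12K^2}+O(K^{-5/2}).$$

Each $A_i$ has at most $K'=K+O(\sqrt K)$ gaps. If the union shatters $K'+r$ pairs, with $r\geq0$, then (3.1) gives

$$2^{K'+r}\le K(2+r/K')^{K'}\le K2^{K'}e^{r/2},$$

whence $r\le6\log K$. For large $k$ we may therefore take $K=k-O(\sqrt k)$. For the remaining $k$ take $\mathcal D_k=\mathcal S_k$. ∎

## 4. Lower bounds for Fourier series estimates.

This section concerns (1.1). Let $\mathcal W_d$ be the family $w_\nu=1/(1+e^{p(\log\nu)})$, where $p$ is any polynomial of degree at most $d$. Then $\mathcal W\subset\mathcal W_1$ and $\dim\mathcal W_d\le d+1$.

**Theorem 4.1.** *For every square integrable density and every $n$, $\rho_n(\mathcal W)\le2$. There is a positive, infinitely differentiable periodic density, with nonincreasing Fourier coefficients, for which*

$$\limsup_n\hat\rho_n(\mathcal W)=\limsup_n\hat\rho_n(\mathcal W_d)=2\qquad\text{for every }d\ge1.$$

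Proof: The upper bounds follow from Theorem 3.1. We construct $f=1+2\sum a_j\cos2\pi jt$ in stages $q=5,6,\ldots$, starting with $N_4=0$ and $n_4=1$. The construction is stated in a form that also serves Section 6.

At stage $q$ we are given numbers $\Lambda_q\ge q^4$ and $r_q\in\{\frac13,1,3\}$. The frequencies following $N_{q-1}$ are divided into three successive blocks $J_1,J_2,J_3$, of lengths $L$, $qL$ and $q^4L$, ending at $N_q$. With $n=n_q$, set

$$na_j^2=\Lambda_q\ \text{ on }J_1,\qquad na_j^2=r_q\ \text{ on }J_2,\qquad na_j^2=q^{-4}\ \text{ on }J_3.$$

Let $I$ index the basis functions belonging to these blocks. Take $L\ge N_{q-1}$ to be a multiple of $2q$. Take it so large that the error term in Lemma 2.1, for this $I$, dimension $q+1$ and $K=\Lambda_q$, is at most $L$ whenever $n\ge L$.

Next take $n_q\ge\max(2N_q,n_{q-1})$ so large that the $a_j$ remain nonincreasing and

$$\sum_{N_{q-1}<j\le N_q}j^{q/4}a_j\le2^{-q},\qquad n_{q-1}\sum_{N_{q-1}<j\le N_q}a_j^2\le2^{-q}. \tag{4.1}$$

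For example, $n_q=L^q$ will do if $L$ is large. By (4.1), $f$ is infinitely differentiable and $|f-1|\le1/8$.

Let $h=r_q/(1+r_q)$. Consider the filter equal to 1 up to the end of $J_1$, to $h$ on $J_2$, and to 0 afterwards. By (2.1) and (4.1), it shows that

$$nR_n^*\le2(2L+qLh+L+1)\le2(qh+4)L. \tag{4.2}$$

For the present theorem take $r_q=1$, so that $h=1/2$. Let $w\in\mathcal W_q$, and call $j$ *intermediate* if $1/q\le w_j\le1-1/q$.

If at most $L$ frequencies of $J_2$ are intermediate, the other frequencies of $J_2$ give

$$C_I(w)\ge2(q-1)L(1-1/q)^3.$$

Otherwise there are $q+1$ intermediate frequencies in $J_2$ at mutual distances at least $L/q$. Their logarithms are separated by at least $1/\{q(q+2)\}$, and $|p|\le\log q$ at each of them. Lagrange interpolation then bounds $|p(\log j)|$ on $L/2\le j\le(q+2)L$ by a constant depending only on $q$. Hence $1-w_j\ge\gamma_q>0$ on the upper half of $J_1$, where $\gamma_q$ depends only on $q$. With $\Lambda_q=\max(q^4,2q^2/\gamma_q^2)$, this gives $C_I(w)\ge2q^2L$.

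Lemma 2.1 and (4.2) now yield

$$\hat\rho_{n_q}(\mathcal W_q)\ge\frac{2(q-1)(1-1/q)^3-1}{q+8}\longrightarrow2.$$

Every fixed $\mathcal W_d$ is contained in $\mathcal W_q$ for large $q$. ∎

The next bound holds for every family, and at all large sample sizes.

**Theorem 4.2.** *For each $\beta>1$ there is $c_\beta>0$ with the following property. If $\dim\mathcal F\le k$, there is a positive periodic density, with nonincreasing Fourier coefficients $f_\nu\asymp\nu^{-\beta}$, for which*

$$\liminf_n\hat\rho_n(\mathcal F)\ge1+c_\beta/k^2.$$

Proof: Let $d=128k$ and $g(z)=1/(1+2^{-2\beta z})$. For each integer $t\ge0$, divide the octave $(d2^t,d2^{t+1}]$ into successive blocks $B_1,\ldots,B_d$ of equal length. Given signs $\epsilon_1,\ldots,\epsilon_d$ and $y'\in Y=\{0,\frac1{2d},\ldots,1\}$, call $j\in B_i$ *misplaced* by $(w,y')$ if either

- $\epsilon_i=1$ and $w_j\ge g(y'-i/d)$, or
- $\epsilon_i=-1$ and $w_j<g(y'-i/d)$.

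We claim that, for some choice of signs, every $(w,y')\in\mathcal F\times Y$ misplaces at least a quarter of the octave. If not, choose for each $\epsilon$ a pair $(w^\epsilon,y^\epsilon)$ that misplaces less. By averaging over one random frequency from each block, we can fix $j_i\in B_i$ so that the mean number of misplaced $j_i$, over uniform $\epsilon$, is less than $d/4$.

Put $s_i^\epsilon=1$ if $w^\epsilon_{j_i}<g(y^\epsilon-i/d)$, and $s_i^\epsilon=-1$ otherwise. Then $E\sum_i\epsilon_is_i^\epsilon>d/2$. By (D2), the number of vectors $s^\epsilon$ is at most $(2d+1)(ed/k)^k\le e^{12k}$. For a set $S$ of sign vectors, the sub-Gaussian maximal inequality gives $E\max_{s\in S}\sum\epsilon_is_i\le(2d\log|S|)^{1/2}$. Here this bound is $(24dk)^{1/2}<d/2$, a contradiction.

Use such signs in every octave. Put $a_j=c$ for $j\le d$, and

$$a_j=c\,2^{-\beta\{t+i/d+\epsilon_i/(2d)\}}\qquad\text{on block }B_i\text{ of octave }t.$$

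Choose $c>0$ so that $\sum a_j\le1/4$, and let $f=1+2\sum a_j\cos2\pi jt$. The $a_j$ are nonincreasing and of order $j^{-\beta}$.

For large $n$ write $nc^2=2^{2\beta(t+y)}$, with $t$ an integer and $0\le y<1$. Put $M=d2^t$ and $h_j=na_j^2/(1+na_j^2)$. Below, $C$ denotes constants depending only on $\beta$. We have $na_j^2\le C(M/j)^{2\beta}$. Since $h$ is a nonincreasing filter,

$$nR_n^*\le2H,\qquad H=\sum_jh_j\le CM.$$

On block $B_i$ of octave $t$, $h_j=g(y-i/d-\epsilon_i/(2d))$. Take $y'\in Y$ within $1/(4d)$ of $y$. Every frequency misplaced by $(w,y')$ then has $|w_j-h_j|\ge\gamma/(4d)$, where $\gamma=\min_{[-2,2]}g'>0$.

Fix $0<\eta<1/2$, and apply Lemma 2.1 to the frequencies $\eta M<j\le M/\eta$. The other frequencies contribute at most $C\eta M$ to $H$. By (2.1),

$$nE\,T_n(\hat w)\ge2\Big\{H-C\eta M+\frac M4\Big(\frac\gamma{4d}\Big)^2\Big\}-o(M),$$

uniformly over data-based choices $\hat w\in\mathcal F$. Divide by $2H$, let $n\to\infty$, and then let $\eta\to0$. ∎

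## 5. Remarks.

Wahba's unbiased risk estimate is easy to minimize over $\mathcal S_2$. In the Fourier case let $\hat v_\nu=(1-|\hat f_\nu|^2)/(n-1)$. The calculation in Lemma 3.1 separates the criterion into two searches. Each chooses $N$ to maximize

$$\sum_{1\le\nu\le N}\big(|\hat f_\nu|^2-\alpha\hat v_\nu\big),$$

one with $\alpha=4/3$ and one with $\alpha=4$. The two truncated series are then averaged. Ordinary truncation uses the single value $\alpha=2$. Our upper bounds concern the best member of a family, and we do not analyze this rule here. Oracle inequalities for selection among finitely many weighted series estimates are given in [9].

Wahba stops her series at $n/2$ in the Fourier case and at $n$ in general. Theorems 3.1(i), 3.2, 4.1, 4.2 and 6.1(ii) remain valid if this is done to every filter, including those defining $R_n^*$. In the upper bounds one simply restricts $N$ in the definition of $P$. The lower bounds use only indices below the stopping point, and stopping the comparison filter of Theorem 4.2 adds only $o(1)$ to its value of $nR_n$. We make no such claim for Theorems 3.1(ii), 6.1(i) and 6.3. The last two may use indices much larger than $n$, and the density in Theorem 6.1(i) need not belong to Wahba's smoothness classes.

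Nothing here conflicts with her equivalence theorem for priors. That theorem concerns prior variances asymptotic to a power of $\nu$. The density of Theorem 4.1 has long stretches of constant coefficients separated by very large drops.

## 6. Exact constants for abstract orthogonal series estimates.

We now show that, on a suitable subsequence of indices, every family of dimension $k$ behaves like a family with at most $k+1$ levels in each filter.

For an integer $q\ge3$, the *letter* of $x\in[0,1]$ is $\min(\lfloor qx\rfloor,q-1)$. Given $s_0<s_1<\cdots$, the *word* of $w$ is the sequence of letters of $w_{s_q},w_{s_{q+1}},\ldots$. Subwords need not be consecutive. A letter $c$ with $0<c<q-1$ is *central* if the word of some $w\in\mathcal F$ has the subword $(q-1,c,c,c,0)$.

**Lemma 6.1.** *If $\dim\mathcal F\le k$, there is a sequence $(s_i)$, with infinite complement, such that for every $q\ge3$:*

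*(a) in the word of any $w\in\mathcal F$, at most $k+1$ letters occur more than $k+2$ times;*

*(b) there is no central letter if $k=1$, and at most one if $k=2$.*

Proof: For each $q$, colour every $(k+1)$-element set of indices by the collection of letter strings that members of $\mathcal F$ display on it, read in increasing order. There are finitely many colours. Ramsey's theorem gives nested infinite sets $S_3\supset S_4\supset\cdots$ such that the $q$th colouring is constant on the $(k+1)$-element subsets of $S_q$. Choose $s_i\in S_{\max(i,3)}$ with $s_{i+1}\ge s_i+2$.

It follows that any subword of length $k+1$, in the word of any member of $\mathcal F$, is displayed by some member of $\mathcal F$ at the fixed indices $s_q,\ldots,s_{q+k}$.

(a) Suppose that $k+2$ letters each occur at least $k+3$ times in one word. Read the word until one of these letters has appeared twice, discard that letter, and start counting afresh. Each round uses at most one occurrence of each remaining letter. We obtain a subword

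$$c_0c_0\,c_1c_1\cdots c_{k+1}c_{k+1}$$

with distinct $c_i$. Every string $x_1\cdots x_{k+1}$ with $x_i\in\{c_{i-1},c_i\}$ is a subword of it. The fixed indices are thus shattered at the thresholds $\max(c_{i-1},c_i)/q$, contrary to $\dim\mathcal F\le k$.

(b) If $c$ is central, all strings in $\{q-1,c\}\times\{c,0\}$ occur. For $k=1$, these shatter two indices at the thresholds $(q-1)/q$ and $1/q$.

If $c<c'$ are both central, all strings in

$$\{q-1,c\}\times\{c\}\times\{c,0\}\qquad\text{and}\qquad\{q-1,c'\}\times\{c'\}\times\{c',0\}$$

occur. For $k=2$, these shatter three indices at the thresholds $(q-1)/q$, $c'/q$ and $1/q$. ∎

**Theorem 6.1.** *Let $\dim\mathcal F\le k$. There is a complete orthonormal system on $[0,2]$, bounded by $\sqrt2$, with the following properties.*

*(i) For the density $f(t)=2t\,1_{[0,1]}(t)$,*

$$\liminf_n\hat\rho_n(\mathcal F)\ge\frac{\tan\delta_k}{\delta_k}.$$

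*(ii) If $k\le2$, there is a bounded density, with $\sum\nu^{2m}f_\nu^2<\infty$ for every $m$, for which*

$$\limsup_n\hat\rho_n(\mathcal F)\ge\sec^2\delta_k.$$

Proof: Take $(s_i)$ from Lemma 6.1. Let $\phi_{s_i}=e_i$ on $[0,1]$ and zero elsewhere. Give the remaining indices to the translates of the $e_i$ to $(1,2]$. For a density supported in $[0,1]$, those remaining indices contribute no error. Also, any nonincreasing sequence of weights on $(s_i)$ extends to a nonincreasing filter.

(i) Here $f_{s_i}^2=(\pi\lceil i/2\rceil)^{-2}$ for $i\ge1$, and $\sigma_{s_i}^2\to1$. Put $M=2\sqrt n/\pi$, so that $nf_{s_i}^2\le(M/i)^2$, with asymptotic equality as $i\to\infty$. The weights $1/\{1+(i/M)^2\}$ show that

$$nR_n^*\le M\Big\{\int_0^\infty\frac{dx}{1+x^2}+o(1)\Big\}=M\{\pi/2+o(1)\}. \tag{6.1}$$

Fix $0<a<b$ and $q$, and let $I=\{s_i:aM<i\le bM\}$. For large $n$, Lemma 6.1(a) applies throughout $I$. For each $w\in\mathcal F$ there are thus numbers $\ell_0,\ldots,\ell_k$ such that, at all but $q(k+2)$ indices of $I$, the weight is within $1/q$ of one of them. Uniformly in $w$,

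$$\frac{C_I(w)}M\ge\int_a^b\min_j\{\ell_j^2+(1-\ell_j)^2x^{-2}\}\,dx-\frac{C(a,b)}q-o(1). \tag{6.2}$$

The functions under the minimum are affine in $x^{-2}$. Hence $[a,b]$ splits into at most $k+1$ intervals, on each of which one function is least. On any interval $[x_1,x_2]$,

$$\min_\ell\int_{x_1}^{x_2}\{\ell^2+(1-\ell)^2x^{-2}\}\,dx=\frac{x_2-x_1}{1+x_1x_2}=\tan(\arctan x_2-\arctan x_1).$$

By convexity of the tangent, the integral in (6.2) is at least

$$(k+1)\tan\frac{\arctan b-\arctan a}{k+1}. \tag{6.3}$$

Apply Lemma 2.1 and divide by (6.1). Let $n\to\infty$, then $q\to\infty$, and finally $a\to0$ and $b\to\infty$. The lower bound obtained is $(k+1)(\tan\delta_k)/(\pi/2)=(\tan\delta_k)/\delta_k$.

(ii) Use the construction in the proof of Theorem 4.1, with $\Lambda_q=q^4$, and extend the density by zero. Frequency $j$ now carries the indices $s_{2j-1}$ and $s_{2j}$. Increase $n_q$ so that $n_q\ge s_{2N_q}$ and (4.1) holds with $s_{2j}^{q/4}$ in place of $j^{q/4}$. This gives the required decay of the coefficients, and (4.2) still holds. For $q\ge6$, all indices of stage $q$ are at least $s_q$.

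For $k=1$ take $r_q=1$. For $k=2$ take $r_q=3$ if there is a central letter $c<q/2$, and $r_q=1/3$ otherwise. Then $h=r_q/(1+r_q)$ is $1/2$, $3/4$ or $1/4$, respectively. Its distance from $0$, from $1$, and from $c/q$ for any central letter $c$, is at least $1/(2k)$.

Each $w\in\mathcal F$ falls under one of three cases.

1. No index of $J_1$ has the letter $q-1$. Then the squared bias on $J_1$ gives $C_I(w)\ge q^2L$.
2. No index of $J_3$ has the letter $0$. Then the variance on $J_3$ gives $C_I(w)\ge q^2L$.
3. Both letters occur in their blocks. Then any other letter occurring three times on $J_2$ is central. So all but $2q$ of the $2qL$ weights on $J_2$ are at distance at least $1/(2k)-1/q$ from $h$.

In the third case, (2.1) and $L\ge q$ give

$$C_I(w)\ge2qLh\Big\{1+\frac{1}{4k^2h(1-h)}-O(1/q)\Big\}=2qLh\{\sec^2\delta_k-O(1/q)\}.$$

Lemma 2.1 and (4.2) finish the proof. ∎

**Theorem 6.2.** *The values of $U$ and $u$ are those in the table of Section 1.*

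Proof: The upper bounds follow from Theorems 3.1 and 3.2. For the last three rows, the lower bounds follow from Theorem 6.1, together with $U\ge u$ and

$$\frac{\tan\delta_k}{\delta_k}\ge1+\frac{\pi^2}{12(k+1)^2}.$$

For $\mathcal W$, form the system with $s_i=2^i$. The quantity $\lambda s_i^{2m}$ more than doubles at each step, so at most $2\log_2q+1$ of the weights $w_{s_i}$ lie in $[1/q,1-1/q]$. Thus (6.2) holds with just the two levels 0 and 1. Likewise, the bound in the third case above holds for every $w\in\mathcal W$, with $k=1$ and $h=1/2$. The two arguments give $4/\pi$ and 2.

All the upper bounds were proved for $\rho_n$ and all the lower bounds for $\hat\rho_n$, so the table applies to both. ∎

In Theorem 6.1 the system is chosen after the family. If the density may vary with $n$, one elementary system forces the same bounds on $\rho_n$, even for families designed for that system and sample size.

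**Theorem 6.3.** *Let $T=\{1,2,\ldots\}$ with counting measure, and let $\phi_\nu=1_{\{\nu\}}$. For any sequence of families with $\dim\mathcal F_n\le k$,*

$$\liminf_n\sup_f\rho_n(\mathcal F_n)\ge\frac{\tan\delta_k}{\delta_k}.$$

*For $k\le2$, the right side may be replaced by $\sec^2\delta_k$.*

Proof: Fix $q$, positive numbers $p_1,\ldots,p_B$ with sum 1, and $r_1>\cdots>r_B>0$. Apply Lemma 6.1 to $\mathcal F_n$. Starting at $s_q$, take successive blocks $I_j$ of $\lfloor np_j/r_j\rfloor$ terms of the sequence. Let $f$ be proportional to $r_j$ on $I_j$ and zero elsewhere.

Then $nf_\nu=r_j+O(1/n)$ on $I_j$, and $\sigma_\nu^2=f_\nu(1-f_\nu)$. Uniformly in $w$,

$$nR_n(w)=\sum_j\frac{p_j}{|I_j|}\sum_{\nu\in I_j}\{w_\nu^2+(1-w_\nu)^2r_j\}+O(1/n).$$

In particular, $nR_n^*\le\sum_jp_jr_j/(1+r_j)+O(1/n)$.

For the first assertion, take $p_j=1/B$ and $r_j=x_j^{-2}$, where the $x_j$ are equally spaced in $[a,b]$. By Lemma 6.1(a), $(b-a)nR_n(w)$ is at least a Riemann sum for the integral in (6.2), less $O(1/q)+o(1)$. The upper bound for $(b-a)nR_n^*$ is a Riemann sum for $\int_a^b(1+x^2)^{-1}dx\le\pi/2$. Let $n$, $q$ and $B$ tend to infinity in that order, use (6.3), and let $a\to0$ and $b\to\infty$.

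For the second assertion, take $(p_1,p_2,p_3)$ proportional to $(1,q,q^4)$, and take the three ratios to be $q^4$, $r$ and $q^{-4}$. Here $r\in\{\frac13,1,3\}$ is chosen for $\mathcal F_n$ as in Theorem 6.1(ii), and $h=r/(1+r)$. After multiplication by $n(1+q+q^4)$, the risk $R_n^*$ is at most $qh+2+o(1)$. On the same scale, the three cases in that proof bound $R_n(w)$ below by

$$\min\big[q^2,\ qh\{\sec^2\delta_k-O(1/q)\}\big]-o(1).$$

Let $n\to\infty$ and then $q\to\infty$. ∎

Two questions remain. We have not found the exact infimum of $U$ for a given $k\ge3$. For the Fourier system alone, we have found the exact worst ratio for Wahba's family, but only the order $k^{-2}$ of the excess for the best family of dimension $k$.
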